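# Approximation and Accuracy Limits of Large-Margin Label-Calibrated Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—The large-margin label-calibrated support vector machine (LLSVM) of Gong *et al.* learns from positive and unlabeled data by minimizing a nonconvex objective with three tradeoff weights. We determine, in terms of an upper bound $\Lambda$ on the weights, how well this objective can be minimized and how accurate its minimizer is. For worst-case data in the unit ball, weights in $[1,\Lambda]$, and calibration threshold $|t|\le0.9$, we give a randomized algorithm with approximation ratio $O((\Lambda/T)^{2/5}\ln(e\Lambda))$. On $n$ examples its running time is $n^{O(T)}$ times a polynomial. Improving the exponent $2/5$ is NP-hard for $T=1$, and contradicts the exponential time hypothesis for $T=\lceil\Lambda^\tau\rceil$ with $0<\tau<1$. Without the Jensen relaxation that makes the calibration term decomposable, the optimal exponent is $1$. We also show that large weights cannot be avoided. For every $\Lambda$ there is a four-point distribution with constant margin and known class prior on which, for large samples and with high probability, every global minimizer has error $\Omega(1/\sqrt{\ln\Lambda})$, however the weights are tuned. This order is tight. Consequently, in the worst case, the published generalization bound needs $\exp(\Omega(1/\varepsilon^2))$ examples to certify that a global minimizer has error below $\varepsilon$.**

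***Index Terms*—Hardness of approximation, label calibration, lower bounds, positive and unlabeled learning (PU learning), support vector machines.**

## I. Introduction

Positive and unlabeled learning (PU learning) asks for a binary classifier when no example is known to be negative. Gong, Liu, Yang, and Tao [1] proposed to make up for the missing labels with the cluster structure of the data. Their LLSVM uses a smoothed hat loss to move the decision boundary into a gap between clusters. Labeling everything positive also makes this loss small, so they add a calibration term that limits the mean predicted label. They then replace that term, through Jensen's inequality, by an upper bound that is a sum over examples.

The objective is trained by stochastic gradient descent, and its minimizer is shown to satisfy a generalization bound of order $p^{-1/2}+u^{-1/2}$, where $p$ and $u$ count the positive and unlabeled examples. Two questions remain. How close to the minimum can any efficient training method come? And how small an error does the minimizer attain?

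Both answers are governed by an upper bound $\Lambda$ on the tradeoff weights. We consider features in the unit ball and thresholds $|t|\le 0.9$, which is the range used in [1].

1) For weights in $[1,\Lambda]$, the best polynomial-time approximation ratio is $\Lambda^{2/5}$. With time $n^{O(T)}$ and $T=\lceil\Lambda^\tau\rceil$, $0<\tau<1$, it is $(\Lambda/T)^{2/5}$. These statements hold up to an arbitrarily small change in the exponent. The first lower bound is an NP-hardness result, and the second assumes the exponential time hypothesis (ETH). See Theorem 1.

2) Before the Jensen step, the exponent is $1$ in the same sense (Theorem 2). A step introduced to simplify gradients therefore changes the approximability of the problem.

3) On separable data with a small constant margin, the true class prior, and large samples, the worst-case error of an optimally tuned global minimizer is $\Theta(1/\sqrt{\ln\Lambda})$ (Theorem 6). This result needs no complexity assumption. It implies that the bound of [1] certifies only a logarithmic rate in the worst case (Corollary 8).

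## II. Related Work

Separable PU problems can be learned from $\tilde O(1/\varepsilon)$ examples when the VC dimension is bounded [2], [3], so the slow rate found here is caused by the objective. Earlier negative results concern convex surrogates. Du Plessis *et al.* [4] showed that the hinge loss is biased for PU learning, Garg *et al.* [5] gave a separable example on which positive-versus-unlabeled training fails, and Long and Servedio [6] defeated convex potentials under label noise with a few well-placed points. Our example is in the same spirit, but it handles a nonconvex objective under all weights at once and gives a tight rate.

For unlabeled margins, Karnin *et al.* [7] proved that the furthest hyperplane problem has no approximation scheme unless P = NP. They also used Gaussian rounding to obtain a large margin on most points. Luo *et al.* [8] analyzed the corresponding semidefinite relaxation. We borrow this rounding, as well as the observation in [7] that closely spaced points leave no room for a hyperplane. More recently, Piccialli *et al.* [9] developed an exact solver for semi-supervised SVMs, and Khanna *et al.* [10] proved hardness for balanced halfspace cuts. These works do not treat the LLSVM calibration term, which determines our exponent. We know of no earlier approximation guarantee or hardness result for LLSVM.

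Tradeoffs between time and accuracy for supervised margin classification were studied in [11]–[13]. We follow [13] in combining short probabilistically checkable proofs with ETH. Our enumeration lemma is the perceptron argument [14], and the loss incurred by a convex majorant is familiar from [15]. The reduction in Theorem 2 adapts the covering idea of [16].

## III. Proposed Method

Section III-A fixes the objectives, and Section III-B presents the algorithm that will match our computational lower bound.

### A. Model

The training set consists of a positive set $\mathcal P$ of size $p\ge1$ and an unlabeled set $\mathcal U$ of size $u\ge1$. Repetitions are allowed, and $n=p+u$. Each feature vector lies in the unit ball and is extended by a last coordinate equal to $1$, so $\|\mathbf x_i\|^2\le2$. The last coordinate of $\boldsymbol\omega$ is the bias, and $f_i=\boldsymbol\omega^\top\mathbf x_i$ is the *score* of $\mathbf x_i$.

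Write $\langle\cdot\rangle_{\mathcal P}$ and $\langle\cdot\rangle_{\mathcal U}$ for averages, $z_+=\max(z,0)$, and

$$h(z)=e^{-3z^2},\qquad \Phi(z)=\tfrac2\pi\arctan z,\qquad \kappa(z)=(\Phi(z)-t)_+^2 .$$

With $Q(\boldsymbol\omega)=\frac12\|\boldsymbol\omega\|^2+\alpha\langle(1-f)_+^2\rangle_{\mathcal P}$, the LLSVM objective [1, Eq. (9)] is

$$J(\boldsymbol\omega)=Q(\boldsymbol\omega)+\beta\langle h(f)\rangle_{\mathcal U}+\gamma\langle\kappa(f)\rangle_{\mathcal U}.\tag{1}$$

We call its four parts the norm, hinge, hat, and calibration terms. The objective before the Jensen step [1, Eq. (6)] is

$$J_0(\boldsymbol\omega)=Q(\boldsymbol\omega)+\beta\langle h(f)\rangle_{\mathcal U}+\gamma\big(\langle\Phi(f)\rangle_{\mathcal U}-t\big)_+^2.\tag{2}$$

In [1], $t=2\pi_+-1$ for a class prior $\pi_+\in[0.05,0.95]$. Accordingly, we always assume $|t|\le0.9$. Let $\Lambda\ge1$ and $L=\ln(e\Lambda)$, so that $h(z)\le1/\Lambda$ for $|z|\ge\sqrt L$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We do not optimize them.

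Since $\Phi(8)>0.92$, we have $\kappa=0$ on $(-\infty,-8]$ and $\kappa\ge c$ on $[8,\infty)$. Also $\kappa\le4$ everywhere. As $h\ge c$ on $[-1,8]$,

$$\beta h(z)+\gamma\kappa(z)\ge c\min(\beta,\gamma)\qquad\text{for } z\ge-1.\tag{3}$$

For weights in $[1,\Lambda]$, the minima of $J$ and $J_0$ lie in $[1/5,3\Lambda]$. The upper bound comes from $\boldsymbol\omega=\mathbf0$. The lower bound follows from $\frac12r^2+(1-\sqrt2r)_+^2\ge\frac15$ with $r=\|\boldsymbol\omega\|$.

### B. Optimization

Fix an integer $T\in[1,\Lambda]$ and put $M=\Lambda/T$. The algorithm has three stages.

*Guessing the scores.* We try every power of two $V\in[1/5,6\Lambda]$ as an estimate of the minimum, and set $\eta=2\sqrt{V/T}$ and $G=1+\eta$. We then try every $\mathbf v$ that is a sum of at most $T$ vectors of the form $\pm\frac\eta2\mathbf x_i$. Each guess defines a convex set

$$\mathcal K=\{\mathbf w:\ Q(\mathbf w)\le V,\ \ |(\mathbf w-\mathbf v)^\top\mathbf x_i|\le\eta\ \text{ for all } i\}.$$

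*Convex calibration.* Let $\beta_0=\min(\beta,\gamma)$ and $\theta=\tan(\pi t/2)\in[-7,7]$. Define $\psi(z)=\beta_0\tilde h(z)+\gamma H(z-\theta)$, where

$$\tilde h(z)=\begin{cases}h(z),&z\le-1\\ e^{-3}+2(z+1),&z>-1,\end{cases}\qquad H(y)=\begin{cases}y_+^2,&y\le2\\4y-4,&y>2.\end{cases}$$

With $I=\{i\in\mathcal U:\mathbf v^\top\mathbf x_i\le8+\eta\}$, we compute

$$\mathbf w\in\arg\min_{\mathbf w'\in\mathcal K}\ \sum_{i\in I}\psi(\mathbf w'^\top\mathbf x_i).\tag{4}$$

*Clearing the margin.* Let $D_0=\{i\in\mathcal U:|\mathbf w^\top\mathbf x_i|<1/2\}$. We solve the semidefinite program

$$\min_{\mathbf X\succeq0}\ \sum_{i\in D_0}(1-\mathbf x_i^\top\mathbf X\mathbf x_i)_+\quad\text{s.t.}\quad\operatorname{tr}\mathbf X\le8V,\quad \mathbf x_i^\top\mathbf X\mathbf x_i\le4G^2\ \text{ for all } i.\tag{5}$$

We then draw $\mathbf g\sim N(\mathbf0,\mathbf X)$ and set

$$\tilde{\boldsymbol\omega}=s(\mathbf w+\lambda\mathbf g),\qquad s=32M^{1/5}\sqrt L,\qquad\lambda=\frac1{16G\sqrt L}.\tag{6}$$

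**Algorithm 1: Approximate minimization of the LLSVM objective**

**Input:** $\mathcal P$, $\mathcal U$, $\alpha,\beta,\gamma,t,\Lambda$, and $T$.

1. Start a list with $\mathbf0$ and the all-positive classifier $\boldsymbol\omega_+=(0,\dots,0,\sqrt L)$.
2. For each guess $(V,\mathbf v)$ with $\mathcal K\neq\emptyset$, compute $\mathbf w$ and $\tilde{\boldsymbol\omega}$ by (4)–(6), and add both to the list.

**Output:** the listed vector with the smallest value of $J$.

The convex programs can be solved by the ellipsoid method. Our estimates tolerate constant factors in $V$ and $\eta$ and additive errors of $1/\mathrm{poly}(n,\Lambda)$, so we treat the numerical computations as exact.

## IV. Theoretical Analyses

We first determine how well the objectives can be minimized, and then study the classification error of an exact minimizer.

### A. Computational Complexity

An algorithm has *ratio* $A$ if, with probability at least $2/3$, its output has objective value at most $A$ times the minimum. Let $N$ denote the input length. When the algorithm is randomized, ETH is understood in its randomized form.

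**Theorem 1:** Consider minimizing $J$ with $\alpha,\beta,\gamma\in[1,\Lambda]$ and $|t|\le0.9$.

(a) For every integer $T\in[1,\Lambda]$, Algorithm 1 runs in time $n^{O(T)}\mathrm{poly}(N)$ and has ratio $CL(\Lambda/T)^{2/5}$.

(b) Fix $\nu>0$ and any rational $t$ in this range. Achieving ratio $\Lambda^{2/5-\nu}$ is NP-hard. Under ETH, for fixed $\tau\in(0,1)$ and $T=\lceil\Lambda^\tau\rceil$, no algorithm with running time $N^{O(T)}$ has ratio $(\Lambda/T)^{2/5-\nu}$.

**Theorem 2:** Under the same restrictions, $J_0$ can be minimized with ratio $C\Lambda/T$ in time $n^{O(T)}\mathrm{poly}(N)$. For $t=0$, both statements of Theorem 1(b) hold for $J_0$ with the exponent $2/5$ replaced by $1$.

The proofs rely on three lemmas.

**Lemma 3 (Enumeration, after [14]):** If $\|\boldsymbol\omega^*\|^2\le2V$, then some enumerated $\mathbf v$ satisfies $\|\mathbf v\|\le2\|\boldsymbol\omega^*\|$ and $|(\boldsymbol\omega^*-\mathbf v)^\top\mathbf x_i|\le\eta$ for all $i$.

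*Proof:* Start at $\mathbf v=\mathbf0$. While some $i$ violates the last inequality, add $\pm\frac\eta2\mathbf x_i$, with the sign of $(\boldsymbol\omega^*-\mathbf v)^\top\mathbf x_i$. Each step decreases $\|\boldsymbol\omega^*-\mathbf v\|^2$ by more than $\eta^2-\eta^2/2=2V/T$. Hence there are at most $T$ steps, and $\|\boldsymbol\omega^*-\mathbf v\|\le\|\boldsymbol\omega^*\|$ throughout. □

**Lemma 4 (Convex Majorant):** Let $\varphi=\beta_0h+\gamma\kappa$. Then $\psi$ is convex and $\varphi(z)\le\psi(z)\le C(1+z_+)\varphi(z)$.

*Proof:* The function $h$ is convex on $(-\infty,-1]$ and satisfies $|h'|<2$, so $\tilde h$ is a convex majorant of $h$. The function $H$ is convex, and $\kappa(z)\le\min((z-\theta)_+^2,4)\le H(z-\theta)$.

Conversely, $\Phi'\ge c$ on $[-7,9]$, so $\kappa(z)\ge c\min((z-\theta)_+,2)^2$. This gives $H(z-\theta)\le C(1+z_+)\kappa(z)$. For $z\ge-1$, applying (3) with $\beta_0$ in place of $\beta$ gives $\varphi(z)\ge c\beta_0$, and hence $\beta_0\tilde h(z)\le C(1+z_+)\varphi(z)$. For $z<-1$ we have $\tilde h=h$. □

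**Lemma 5 (Gap Satisfiability, [17]–[19]):** There are absolute constants $\delta_0>0$ and $\Delta$ with the following property. Consider 3-CNF formulas with $k$ variables and $m$ clauses in which every variable occurs in between $1$ and $\Delta$ clauses, so that $k/3\le m\le\Delta k$. It is NP-hard to distinguish satisfiable formulas from *far* formulas, for which every assignment violates at least $\delta_0m$ clauses. Under ETH, this cannot be done in time $2^{O(k^a)}$ for any fixed $a<1$.

This is the quasilinear-size PCP theorem [17], combined with occurrence reduction [18] and the sparsification lemma [19].

*Proof of Theorem 1(a):* There are $O(L)(2n+1)^T$ guesses, which gives the running time. Let $\boldsymbol\omega^*$ minimize $J$, with value $J^*$ and scores $f_i^*$. Fix a guess with $J^*\le V\le2J^*$ and with $\mathbf v$ as in Lemma 3. Then $\boldsymbol\omega^*\in\mathcal K$. Write $z_i=\mathbf w^\top\mathbf x_i$, and note that $|z_i-f_i^*|\le2\eta$.

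For $i\in I$ we have $f_i^*\le8+2\eta$, so $\psi(f_i^*)\le CG\varphi(f_i^*)$ by Lemma 4. For $i\in\mathcal U\setminus I$ we have $f_i^*\ge8$, so $\varphi(z_i)\le5\gamma\le C\varphi(f_i^*)$. The optimality of $\mathbf w$ in (4) therefore yields

$$\langle\varphi(z)\rangle_{\mathcal U}\le CG\langle\varphi(f^*)\rangle_{\mathcal U}\le CGV.\tag{7}$$

Three cases need no rounding.

- If $G>2M^{1/3}$, then $\eta>M^{1/3}$ and $V>TM^{2/3}/4$. Thus $J(\mathbf0)\le3\Lambda\le12M^{1/3}V$.
- If $G\le2M^{1/3}$ and $\beta\le\gamma$, then (7) gives $J(\mathbf w)\le CM^{1/3}V$.
- If $\gamma\le M^{2/5}V$, then $J(\boldsymbol\omega_+)\le L/2+1+4\gamma\le CLM^{2/5}V$.

We may now assume

$$G\le2M^{1/3},\qquad\beta>\gamma>M^{2/5}V.\tag{8}$$

Then $\beta_0=\gamma$. By (3) and (7), the set $D=\{i\in\mathcal U:z_i>-1/2\}$, which contains $D_0$, satisfies

$$|D|/u\le CGV/\gamma.\tag{9}$$

The matrix $(\boldsymbol\omega^*-\mathbf w)(\boldsymbol\omega^*-\mathbf w)^\top$ is feasible for (5), and its $i$th objective term vanishes unless $|f_i^*|<3/2$. The hat term of $J^*$ shows that at most $CuV/\beta$ unlabeled examples have $|f_i^*|<5/2$. Hence, for the optimal $\mathbf X$, the set $D_1=\{i\in D_0:\mathbf x_i^\top\mathbf X\mathbf x_i<1/2\}$ has size at most $CuV/\beta$.

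The scores of $\tilde{\boldsymbol\omega}$ are $s(z_i+\zeta_i)$, where $\zeta_i=\lambda\mathbf g^\top\mathbf x_i$ is a centered Gaussian with standard deviation at most $1/(8\sqrt L)$. In particular,

$$\Pr(|\zeta_i|>1/4)\le2e^{-2L}\le\Lambda^{-2}.$$

We bound the expectation of each term of $J(\tilde{\boldsymbol\omega})$, using $V\ge1/5$ to absorb constants.

*Norm.* We have $\mathbb E\|\tilde{\boldsymbol\omega}\|^2=s^2(\|\mathbf w\|^2+\lambda^2\operatorname{tr}\mathbf X)\le3s^2V$.

*Hinge.* If $z_i\ge1/2$, the loss is at most $s^2(|\zeta_i|-1/4)_+^2$. Its expectation is at most $s^2/\Lambda$ by the Cauchy–Schwarz inequality. If $z_i<1/2$, the loss is at most $s^2(1-z_i+|\zeta_i|)^2$, whose expectation is at most $3s^2(1-z_i)^2$. Since $\alpha\le\Lambda$ and $Q(\mathbf w)\le V$, the total is at most $Cs^2V$.

*Calibration.* An unlabeled example outside $D$ has score at most $-s/4\le-8$ unless $|\zeta_i|>1/4$. By (9), the total is at most $4\gamma(|D|/u+\Lambda^{-2})\le CGV$.

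*Hat.* An unlabeled example outside $D_0$ has expected loss at most $h(s/4)+\Lambda^{-2}\le2/\Lambda$. These examples and those in $D_1$ together contribute at most $CV$. If $\eta<1$, every $i\in D_0$ has $|f_i^*|<5/2$, so all of $D_0$ contributes at most $CV$.

Suppose instead that $\eta\ge1$, so that $G^2\le16V/T$. For $i\in D_0\setminus D_1$, the score is Gaussian with standard deviation at least $s\lambda/\sqrt2$. Bounding its density by its maximum shows that the expected loss is at most $1/(s\lambda)\le G/M^{1/5}$. By (8) and (9), these examples contribute at most

$$\beta\cdot\frac{CGV}{\gamma}\cdot\frac{G}{M^{1/5}}\le\frac{C\Lambda\,(V/T)}{M^{2/5}M^{1/5}}=CM^{2/5}V.$$

Adding the four terms gives $\mathbb EJ(\tilde{\boldsymbol\omega})\le CLM^{2/5}V$. Markov's inequality completes the proof. □

*Proof of Theorem 1(b):* Take a formula as in Lemma 5 and an integer $r\ge1$. Set

$$\alpha=\beta=\Lambda=kr^5,\qquad\gamma=kr^2.$$

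The feature space has one unit vector $\mathbf e_l$ for each literal $l$. There are three kinds of examples.

- For each clause, $\mathcal P$ contains the centroid of the vectors of its three literals.
- For each literal $l$, $\mathcal U$ contains the *chain* of points $\frac j{10r}\mathbf e_l$, $j=r,\dots,10r$.
- For each variable, with literals $l$ and $\bar l$, $\mathcal U$ contains $r^3$ copies of the *anchor* $(\mathbf e_l+\mathbf e_{\bar l})/20$.

Thus $kr^3\le u\le21kr^3$, and the chains make up at most a $20/r^2$ fraction of $\mathcal U$.

Suppose the formula is satisfiable, and let $S=32\sqrt L$. Give true literals coefficient $15S$ and false literals coefficient $0$, and take bias $-S$. Centroids have score at least $4S$, anchors have score $-S/4$, and chain points have score $-S$ or at least $S/2$. The hinge term vanishes, the hat term is at most $1$, and only chain points pay for calibration. Therefore

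$$J^*\le\tfrac12(225k+1)S^2+1+80k\le CkL.\tag{10}$$

Now suppose that $J(\boldsymbol\omega)\le c_0kr^2$ for some $\boldsymbol\omega$, where $c_0$ is a small constant. Call a chain *cut* if exactly one of its endpoints has positive score. We count three kinds of defects.

- The hinge term shows that at most $c_0m$ centroids have nonpositive score.
- By (3), an anchor with nonnegative score costs at least $c\gamma r^3/u\ge cr^2$. There are at most $Cc_0k$ such anchors.
- If the chain of $l$ is cut and $|\omega_l|\ge r$, then $l$ costs at least $r^2/2$ in the norm term. If it is cut and $|\omega_l|<r$, consecutive scores differ by less than $1/10$. Some chain point then has score in $[-1/10,1/10]$ and costs at least $c\beta/u\ge cr^2$. So at most $Cc_0k$ chains are cut.

Call a variable *good* if its anchor has negative score and neither of its chains is cut. The anchor is the midpoint of the two inner endpoints. Hence at most one literal of a good variable has a chain of positive scores. Make that literal true if it exists, and assign the other variables arbitrarily.

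If a clause has a centroid of positive score, then $\mathbf e_l$ has positive score for one of its literals $l$. If its variables are also good, $l$ is true. The assignment therefore violates at most $c_0m+C\Delta c_0k$ clauses, which is less than $\delta_0m$ for small $c_0$. Consequently, far formulas have $J^*>c_0kr^2$. By (10), the minima in the two cases differ by a factor of at least

$$cr^2/L=c(\Lambda/k)^{2/5}/L.\tag{11}$$

Finally, let $\tau\in[0,1)$ and $T=\lceil\Lambda^\tau\rceil$. Choose a rational $\tau'\in(\tau,1)$ with $\frac25(1-\tau')>(\frac25-\nu)(1-\tau)$, and take $r=\lceil k^{(1/\tau'-1)/5}\rceil$. Then $k=\Theta(\Lambda^{\tau'})$ and $N=\mathrm{poly}(k)$, and (11) exceeds $2(\Lambda/T)^{2/5-\nu}$ for large $k$. For $\tau=0$ this proves NP-hardness. For $\tau>0$, the running time $N^{O(T)}=2^{O(k^{\tau/\tau'}\ln k)}$ would contradict Lemma 5 under ETH. □

*Proof of Theorem 2:* The algorithm returns the enumerated $\mathbf v$ with the smallest value of $J_0$. Apply Lemma 3 to a minimizer $\boldsymbol\omega^*$ of $J_0$, with $J_0(\boldsymbol\omega^*)\le V\le2J_0(\boldsymbol\omega^*)$. The functions $(1-z)_+$, $\sqrt{h(z)}$, and $\Phi(z)$ are $2$-Lipschitz. Each loss term at $\mathbf v$ is therefore at most twice its value at $\boldsymbol\omega^*$ plus $C\Lambda\eta^2$. Hence $J_0(\mathbf v)\le4V+C\Lambda\eta^2\le CMV$.

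For hardness, set $t=0$ and $\alpha=\beta=\gamma=\Lambda$. Let $\mathcal P$ contain the clause centroids and the $k$ midpoints $(\mathbf e_l+\mathbf e_{\bar l})/2$. Let $\mathcal U$ contain the $2k$ points $\mathbf e_l$, the $k$ midpoints, and $k$ copies of the origin.

Given a satisfying assignment, let $S=3\sqrt L$. Use coefficient $6S$ for true literals, coefficient $2S$ for false literals, and bias $-3S$. Every score in $\mathcal P$ is at least $1$. The scores $3S,-S,S,-3S$ each occur $k$ times in $\mathcal U$, so the calibration term vanishes. Thus $\min J_0\le CkL$.

Conversely, suppose $J_0(\boldsymbol\omega)\le c_0\Lambda$, and let $\phi$ be the fraction of $\mathcal U$ with positive score. For any $z_0>0$, at most a $c_0/h(z_0)$ fraction of $\mathcal U$ has $|f|\le z_0$. Hence

$$\sqrt{c_0}\ge\langle\Phi(f)\rangle_{\mathcal U}\ge2\phi-1-(1-\Phi(z_0))-c_0/h(z_0).$$

Given a constant $\xi>0$, choose $z_0$ large and then $c_0$ small. We obtain $\phi\le1/2+\xi$, and the hinge term shows that at most $\xi k$ points of $\mathcal P$ have nonpositive score.

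At least $(1-\xi)k$ midpoints then have positive score, so at most $(2+4\xi)k-(1-\xi)k=(1+5\xi)k$ literals do. Every positive midpoint has a positive literal, so at most $6\xi k$ variables have two. Whenever a variable has exactly one positive literal, make it true. A violated clause must have a nonpositive centroid or contain a variable with two positive literals. There are at most $(1+6\Delta)\xi k<\delta_0m$ such clauses for small $\xi$.

Far formulas therefore have $\min J_0>c_0\Lambda$, and the gap is at least $c\Lambda/(kL)$. Taking $\Lambda=\lceil k^{1/\tau'}\rceil$ with $\tau'$ slightly above $\tau$ finishes the proof as before. □

The exponent $2/5$ reflects a balance between two methods. When $V\approx T$, labeling everything positive loses a factor of about $\gamma/V$, whereas rounding at the best scale loses about $(\beta/\gamma)^{2/3}$. For $\beta=\Lambda$, these losses meet at $M^{2/5}$.

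The hard training sets are worst-case inputs, not independent samples. In those of Theorem 1, the intended positive class is rare, and $t$ is only an upper bound on its label mean. In those of Theorem 2, $t$ equals the intended label mean exactly.

### B. Generalization Error

We now draw $\mathcal P$ and $\mathcal U$ as independent i.i.d. samples from the positive class and the marginal distribution, and we use the true value $t=2\pi_+-1$. The error of a classifier is $R(\boldsymbol\omega)=\Pr(Y\boldsymbol\omega^\top\boldsymbol X\le0)$. A distribution has *margin* $\rho_0$ if some unit vector $\boldsymbol\omega$ satisfies $Y\boldsymbol\omega^\top\boldsymbol X\ge\rho_0$ almost surely.

**Theorem 6:** (a) Let $\Lambda\ge1$ and $\varepsilon=10^{-6}/\sqrt L$. There is a distribution on four points of the plane, with $\pi_+=1/2$ and margin $1/50$, for which the following holds with probability at least $1-5e^{-c\min(p,\varepsilon u)}$. Simultaneously for all $\alpha,\gamma\ge0$ and $\beta\in[0,\Lambda]$, every global minimizer $\hat{\boldsymbol\omega}$ of $J$ has $R(\hat{\boldsymbol\omega})\ge\varepsilon$.

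(b) Consider any distribution with margin $\rho_0$ and $\pi_+\in[0.05,0.95]$. Let $\Lambda$ exceed a constant depending only on $\rho_0$, and take $\alpha=\beta=\Lambda$ and $\gamma=\sqrt\Lambda$. With probability at least $1-\delta$, every global minimizer of $J$ satisfies

$$R(\hat{\boldsymbol\omega})\le\frac C{\sqrt L}+C\,\frac{\Lambda^{1/4}+\sqrt{\ln(3/\delta)}}{\sqrt{\min(p,u)}}.$$

Part (b) uses the following standard result.

**Lemma 7 (Margin Bound, [20, Ch. 5]):** Fix $B,\rho>0$ and draw $n'$ i.i.d. vectors of norm at most $\sqrt2$. With probability at least $1-\delta$, all $\boldsymbol\omega$ with $\|\boldsymbol\omega\|\le B$ satisfy

$$\Pr(\boldsymbol\omega^\top\boldsymbol X\le0)\le\frac{|\{i:\boldsymbol\omega^\top\mathbf x_i\le\rho\}|}{n'}+\frac{2\sqrt2B}{\rho\sqrt{n'}}+\sqrt{\frac{\ln(1/\delta)}{2n'}}.$$

*Proof of Theorem 6(a):* Use the following distribution.

| Point | Location | Label | Probability |
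|---|---|---|---|
| $\mathbf a_1$ | $(0,0)$ | $+1$ | $0.4$ |
| $\mathbf a_2$ | $(11/12,0)$ | $+1$ | $0.1$ |
| $\mathbf a_3$ | $(1,0)$ | $-1$ | $\varepsilon$ |
| $\mathbf a_4$ | $(0,1)$ | $-1$ | $0.5-\varepsilon$ |

Here $t=0$. Normalizing $(-1,-1,23/24)$ gives margin at least $1/50$.

Let $\mu_j$ be the fraction of $\mathcal U$ at $\mathbf a_j$, and let $q$ be the fraction of $\mathcal P$ at $\mathbf a_2$. Chernoff bounds give, with the stated probability,

$$\mu_1\ge0.35,\qquad0.05\le\mu_2\le0.12,\qquad\mu_3\le2\varepsilon,\qquad q\ge0.15.\tag{12}$$

In this proof, $z_j$ denotes the score of $\mathbf a_j$. The scores $z_2,z_3,z_4$ can be chosen freely, and

$$z_1=12z_2-11z_3,\qquad\boldsymbol\omega=(z_3-z_1,\ z_4-z_1,\ z_1).$$

Assume (12), and suppose that a global minimizer has error below $\varepsilon$. Then $z_1,z_2>0>z_3,z_4$, and in particular $z_1>12z_2$.

*Step 1: $z_1\le24\sqrt L$.* Otherwise, replace $z_2$ by $\min(z_2,\sqrt L)$ and $z_3$ by $\max(z_3,-\sqrt L)$, and keep $z_4$. The new $z_1$ lies in $[11\sqrt L,23\sqrt L]$. Every changed score keeps its sign, shrinks, and ends with absolute value at least $\sqrt L$.

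Thus the hinge term is unchanged, the calibration term does not grow, and the hat term grows by at most $1$. All coordinates of $\boldsymbol\omega$ shrink in absolute value, and the norm term drops by at least $(24^2-23^2)L/2>1$. This contradicts optimality.

*Step 2: $z_1<4(z_2+1)$.* Put $z=z_2+1$, so that $1\le z\le3\sqrt L$ by Step 1. Suppose $z_1\ge4z$, and consider the classifier with scores $(z,z,z,z_4)$. It has strictly smaller norm and no hinge loss. Its hat term is no larger, because $h(z)\le e^{-3}h(z_2)\le\mu_2h(z_2)$.

For the calibration term, observe that

$$\arctan z-\arctan z_2\le\frac1{1+zz_2}\le\frac1z,$$

$$\arctan z_1-\arctan z=\arctan\frac1z-\arctan\frac1{z_1}\ge\frac{\pi-1}{4z}\ge\frac1{2z}.$$

By the inequality $y^2-y_0^2\ge2y_0(y-y_0)$, the average $\langle\kappa\rangle_{\mathcal U}$ decreases by at least

$$\Phi(z)\Big[\frac4{\pi z}\Big(\frac{\mu_1}2-\mu_2\Big)-\mu_3\Big]\ge\Phi(z)\Big[\frac1{45\sqrt L}-2\varepsilon\Big]>0.$$

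This again contradicts optimality.

*Step 3: a descent direction.* Step 2 and $z_1>12z_2$ give $z_2<1/2$ and $z_1<6$. Comparing with the classifier of constant score $-2$ yields $0.05e^{-3/4}\beta\le2+9\alpha+e^{-12}\beta$. Hence

$$\beta\le400(\alpha+1).\tag{13}$$

Move the scores with velocities $\dot z_1=-\sigma$, $\dot z_2=1$, $\dot z_3=(12+\sigma)/11$, and $\dot z_4=0$, where

$$\sigma=\frac{\mu_2\kappa'(z_2)}{\mu_1\kappa'(z_1)}=\frac{\mu_2}{\mu_1}\cdot\frac{\arctan z_2}{\arctan z_1}\cdot\frac{1+z_1^2}{1+z_2^2}\le0.35\cdot37<13.$$

By this choice, the calibration term has derivative zero. The norm term has derivative

$$(z_3-z_1)(\dot z_3+\sigma)+(z_4-z_1)\sigma-z_1\sigma\le-z_1.$$

If $z_1<1$, then $\arctan z_2/\arctan z_1\le1/(3\pi)$ and $(1+z_1^2)(1-z_1)\le1$. So $\sigma(1-z_1)_+\le0.04$ in all cases, and the hinge term has derivative

$$2\alpha\big[(1-q)\sigma(1-z_1)_+-q(1-z_2)\big]\le-0.07\alpha\le-0.01\alpha z_1.$$

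On $(0,\infty)$, the function $-h'/\kappa'$ is a positive multiple of $y(1+y^2)e^{-3y^2}/\arctan y$. Since $\arctan y\le y$, its logarithmic derivative is at most $3y/(1+y^2)-6y<0$. Thus $h'/\kappa'$ is increasing, and the hat terms of $\mathbf a_1$ and $\mathbf a_2$ have total derivative

$$\beta\mu_2\kappa'(z_2)\Big[\frac{h'(z_2)}{\kappa'(z_2)}-\frac{h'(z_1)}{\kappa'(z_1)}\Big]\le0.$$

Finally, $|z_3|\le z_1/11$ and $\dot z_3\le25/11$. By (12) and (13), the hat term of $\mathbf a_3$ has derivative at most

$$6\beta\mu_3|z_3|\dot z_3\le2\beta\mu_3z_1\le1600\varepsilon(\alpha+1)z_1.$$

The derivative of $J$ is therefore at most $(\alpha+1)z_1(1600\varepsilon-0.01)<0$. This final contradiction proves (a). □

*Proof of Theorem 6(b):* Let $\hat\pi$ be the fraction of truly positive examples in $\mathcal U$. Multiplying the unit separator by $8\sqrt L/\rho_0$ shows that, for large $\Lambda$,

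$$J^*\le32L/\rho_0^2+1+\gamma(1-t)^2\hat\pi\le\gamma(1-t)^2(\hat\pi+1/L)\le8\sqrt\Lambda.$$

In particular, $\|\hat{\boldsymbol\omega}\|\le4\Lambda^{1/4}$. Put $F=\sqrt{L/12}$. The three loss terms give the following bounds on the scores of $\hat{\boldsymbol\omega}$.

- The fraction of $\mathcal P$ with $f\le1/2$ is at most $4J^*/\alpha\le C\Lambda^{-1/2}$.
- The fraction of $\mathcal U$ with $|f|\le F$ is at most $J^*/(\beta h(F))\le C\Lambda^{-1/4}$.
- The fraction of $\mathcal U$ with $f\ge F$ is at most $J^*/(\gamma\kappa(F))\le\hat\pi+C/\sqrt L$, because $\kappa(F)\ge(1-t-1/F)^2$.

The empirical margin error of [1] is

$$\hat R^\rho=2\pi_+\langle\mathbf 1_{f\le\rho}\rangle_{\mathcal P}+\langle\mathbf 1_{f\ge-\rho}\rangle_{\mathcal U}-\pi_+ .$$

The three bounds give $\hat R^{1/2}\le\hat\pi-\pi_++C/\sqrt L$. Splitting the marginal distribution into its two classes gives

$$R\le2\pi_+\Pr(f\le0\mid Y=1)+\Pr(f\ge0)-\pi_+.$$

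Now apply Lemma 7 to $\hat{\boldsymbol\omega}$ on $\mathcal P$ and to $-\hat{\boldsymbol\omega}$ on $\mathcal U$, and apply Hoeffding's inequality to $\hat\pi$. Allowing failure probability $\delta/3$ in each application proves the claim. □

Step 2 explains the rate. The Gaussian hat loss stops pushing scores outward at order $\sqrt L$, where the arctangent is still of order $1/\sqrt L$ away from its limit. Lowering the scores of common positives can then save more than it costs to misclassify a rare negative.

We can now measure what the bound of [1] certifies. With $b'\ge1$ bounding $\|\mathbf x\|$, Theorem 1 of [1] bounds $R(\hat{\boldsymbol\omega})$ by

$$\mathcal B=\hat R^\rho(\hat{\boldsymbol\omega})+\frac{2b'\sqrt{2(\alpha+\beta+\gamma t^2)}}{\rho}\Big(\frac1{\sqrt p}+\frac1{\sqrt u}\Big)+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

**Corollary 8:** Consider the distribution of Theorem 6(a), and assume (12). Suppose that $R(\hat{\boldsymbol\omega})\le\mathcal B<\varepsilon$ for some nonnegative weights of any size, some global minimizer $\hat{\boldsymbol\omega}$, and some $\rho>0$. Then $\min(p,u)\ge\Lambda/(72L)$, which is $\exp(\Omega(1/\varepsilon^2))$ as $\varepsilon\to0$.

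*Proof:* All four points are classified correctly, so $\beta>\Lambda$ by Theorem 6(a). Step 1, with $\beta$ in place of $\Lambda$, gives $z_2<z_1\le24\sqrt{\ln(e\beta)}$. We must have $\rho<z_1$, since otherwise $\hat R^\rho\ge1/2$. Since $\hat R^\rho\ge-1/2$ always holds, the middle term of $\mathcal B$ is less than $1$. Hence

$$\min(p,u)\ge\frac{8\beta}{\rho^2}\ge\frac{\beta}{72\ln(e\beta)}\ge\frac{\Lambda}{72L}.\qquad\square$$

This rate is attained. Taking $\Lambda=\sqrt{\min(p,u)}$, $\rho=1/2$, and $b'=\sqrt2$ in the proof of Theorem 6(b) gives $\mathcal B=O(1/\sqrt{\ln\min(p,u)})$ with probability at least $1-\delta$, for fixed $\rho_0$ and $\delta$. The corollary concerns this particular certificate. It does not assert that LLSVM with exponentially large $\beta$ needs exponentially many examples.

## V. Conclusion

We obtained matching upper and lower bounds for two aspects of LLSVM. Its global minimizer needs a hat-loss weight of $\exp(\Omega(1/\varepsilon^2))$ to guarantee error $\varepsilon$ on separable data with a small constant margin, and weights of size $\exp(O(1/\varepsilon^2))$ suffice for large samples. For weights in $[1,\Lambda]$, the worst-case approximation exponent is $2/5$ after the Jensen step and $1$ before it, under the stated complexity assumptions.

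The accuracy results concern global minimizers and leave open the behavior of early-stopped gradient descent. It also remains open to determine the best approximation ratio for each individual triple $(\alpha,\beta,\gamma)$.
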